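\documentclass[12pt,a4paper]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}

\title[Heterogeneity and the critical order for regional control]{Spatial heterogeneity lowers the critical order for the regional control of fractional heat and SIR models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fractional heat equation of order $\sigma$ is null controllable from arbitrary open regions only if $\sigma>1/2$. We show that a time-independent potential can lower this threshold, and we find by how much. For the spectral Neumann fractional Laplacian on a $d$-dimensional cube, with $0<\sigma<1$, the critical order is $\sigma_*=d/(2d+2)$. Let $\sigma>\sigma_*$ and $2\sigma\le d$, the latter being automatic for $d\ge2$. For almost every realization of an explicit smooth Gaussian potential, of any nonzero amplitude, the equation is null controllable from every open region in every time, with small-time cost $\exp(T^{-\kappa+o(1)})$, where $\kappa=\sigma_*/(\sigma-\sigma_*)$. From a non-dense region, no bounded time-independent potential gives a smaller exponent, and none gives small-time null controllability if $\sigma\le\sigma_*$. We apply this to a fractional SIR model on a square, with vaccination and treatment varied only in a non-dense region. Small-time local exact controllability to an endemic state, at linear cost, always fails if $\sigma\le1/3$. If $\sigma>1/3$, it holds for mass-action incidence after an arbitrarily small change of continuous coefficients, provided the reference controls are continuous and both unsaturated at some point of the region.
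\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the regional control of the epidemic system
\begin{equation}\label{SIR}
\begin{aligned}
\partial_tS&=-d_1(-\Delta_N)^\sigma S-SI\psi(I)-a_1(x)S+b(x)-\chi_\omega u_1S,\\
\partial_tI&=-d_2(-\Delta_N)^\sigma I+SI\psi(I)-a_2(x)I-u_2I,
\end{aligned}
\end{equation}
and of linear systems of the kind obtained by linearizing it at a steady state,
\begin{equation}\label{lin}
\partial_ty+D(-\Delta_N)^\sigma y+V(x)y=\chi_\omega h,\qquad y(0)=y_0 .
\end{equation}
In \eqref{SIR}, $S$ and $I$ are the susceptible and infected densities in a habitat $\Omega$, the controls $u_1$ and $u_2$ are vaccination and treatment rates, and $\omega\subset\Omega$ is the region of intervention. In \eqref{lin}, $y$ has $m\ge1$ components, $D$ is a positive diagonal matrix, and the matrix $V(x)$ records how the rates vary from place to place.

Ahmad \cite{Ahmad} introduced \eqref{SIR}, studied an optimal control problem for it, and simulated it on a square with constant coefficients. The motivating question was whether action in one region can govern the whole habitat, and how the answer depends on $\sigma$. Referring to \cite{BWZ}, that paper singles out the control of nonlinear fractional systems as a major open problem. We take up the exact form of the question: can the state be brought to an equilibrium, everywhere and in finite time?

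For the scalar equation with $V=0$ the threshold is $1/2$. Micu and Zuazua \cite{MZ} and Miller \cite{Miller} obtained null controllability for $\sigma>1/2$. Koenig \cite{Koenig} proved that it fails for $\sigma<1/2$ on Euclidean spaces and tori as soon as $\omega$ misses a ball. It also fails on the circle for $\sigma=1/2$; see Hartmann and Koenig \cite{HK} and the references there. Alphonse and Koenig \cite{AK} obtained positive results for $\sigma\le1/2$, but for control sets that meet every ball. Approximate controllability needs no restriction on $\sigma$ \cite{BWZ}, and R\"uland and Salo \cite{RS} estimated its cost for exterior controls.

The coefficients of \eqref{SIR} may depend on $x$, and one would expect such a term of order zero to leave the threshold unchanged. We prove that it moves the threshold to
\[
\sigma_*=\frac{d}{2(d+1)},
\]
where $d$ is the dimension and $\Omega$ is a cube. For $\sigma>\sigma_*$ put $\kappa=\sigma_*/(\sigma-\sigma_*)$. Our results for $m=1$ are as follows.
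\begin{enumerate}
\item If $\sigma_*<\sigma<1$ and $2\sigma\le d$, then for almost every realization of a smooth Gaussian potential, however small, \eqref{lin} is null controllable from every open region in every time. The cost is at most $\exp(T^{-\kappa+o(1)})$ (Theorems \ref{thm:random} and \ref{thm:null}).
\item If $\omega$ is not dense, no bounded time-independent potential does better. Null controllability fails in every time for $\sigma<\sigma_*$ and in small time for $\sigma=\sigma_*$. For $\sigma>\sigma_*$ the small-time cost is at least $\exp(cT^{-\kappa})$ (Theorem \ref{thm:nec}).
\item If $\omega$ is not dense and the even periodic extension of $V$ is analytic, null controllability fails for every $\sigma<1/2$ (Theorem \ref{thm:analytic}).
\end{enumerate}
Thus the half-heat equation becomes null controllable after a smooth time-independent perturbation that is as small as we please. We have not found this effect, or the exponent $\sigma_*$, in the literature. For \eqref{SIR} in the plane, with both controls varied only in $\omega$, we obtain the critical order $1/3$ for local exact controllability at linear cost. The hypotheses for this are given in Theorem \ref{thm:SIR}.

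The value of $\sigma_*$ comes from a count. At precision $e^{-\mu}$, the long jumps of the diffusion let an observer in $\omega$ read about $\mu^d$ low Fourier modes of the adjoint state. Each mode is analytic in time and carries about $\mu$ numbers. The observer has to determine the $\mu^{d/2\sigma}$ modes that decay more slowly than $e^{-\mu t}$, so needs $d+1>d/2\sigma$. When $V=0$ the low modes say nothing about the high ones. A random potential scatters high modes into low ones efficiently enough to attain the count.

\subsection*{Model assumptions}
We write $Q_\omega=(0,T)\times\omega$ and assume the following throughout.
\begin{enumerate}
\item $\Omega=(0,\pi)^d$ with $d\ge1$, the set $\omega\subset\Omega$ is open and nonempty, and $0<\sigma<1$. Other cubes are obtained by rescaling.
\item $D=\operatorname{diag}(d_1,\dots,d_m)$ with $d_i>0$, and $V\in L^\infty(\Omega;\mathbb R^{m\times m})$ does not depend on time.
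\item In \eqref{SIR}, $a_1,a_2,b$ are bounded and positive and $\psi\in C^1([0,\infty))$. Controls are admissible if $0\le u_i\le U_i$, for given constants $U_i>0$.
\end{enumerate}
The \emph{cost} $\cC(T)\in[0,\infty]$ is the least constant such that every $y_0\in L^2(\Omega)^m$ has a control with $y(T)=0$ and $\|h\|_{L^2(Q_\omega)}\le\cC(T)\|y_0\|_{L^2}$. Null controllability in time $T$ is equivalent to $\cC(T)<\infty$.

Section \ref{sec:pre} collects the tools. Section \ref{sec:random} isolates the property of the potential that we need and shows that it holds almost surely. Section \ref{sec:null} constructs the controls, Section \ref{sec:nec} proves the lower bounds, and Section \ref{sec:SIR} returns to \eqref{SIR}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$. The normalized Neumann eigenfunctions $e_n$, $n\in\mathbb N_0^d$, are multiples of $\prod_i\cos(n_ix_i)$, with eigenvalues $|n|^2$. Their finite linear combinations are called cosine polynomials. For a function $F$ on $[0,\infty)$ define $F(P)e_n=F(|n|)e_n$, and set
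\[
L=(-\Delta_N)^\sigma=P^{2\sigma},\qquad \Pi_N=\chi_{[0,N]}(P),\qquad E_N=\operatorname{Ran}\Pi_N .
\]
We identify a function $v$ on $\Omega$ with its extension that is even and $2\pi$-periodic in each variable. Its Fourier coefficients are $\hat v(n)$, $n\in\mathbb Z^d$.

Let $H_0=DL$, $H=H_0+V^\top$ and $M=\|V\|_\infty$. Since $H_0$ is self-adjoint and nonnegative, $e^{-tH}$ is holomorphic in $\operatorname{Re}t>0$, and there
\begin{equation}\label{semigroup}
\|e^{-tH}\|\le e^{M|t|},\qquad \|e^{-tH}-e^{-tH_0}\|\le M|t|e^{M|t|}.
\end{equation}
By duality, $\cC(T)$ is the best constant in
\begin{equation}\label{obs}
\|e^{-TH}\phi\|\le\cC(T)\,\|e^{-tH}\phi\|_{L^2(Q_\omega)} .
\end{equation}
The semigroup $e^{-tL}$ is subordinate to the heat semigroup. It is therefore positivity improving, contracts $L^\infty$, and has the usual $L^p$--$L^q$ smoothing bounds. By Duhamel's formula, the semigroup of \eqref{lin} is bounded on $L^\infty$ for bounded times and maps $L^2$ into $C(\overline\Omega)$ for $t>0$, uniformly for bounded $M$.

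We use two known results.

\begin{lemma}[Two-constants theorem]\label{lem:two}
Let $F$ be a holomorphic Banach-valued function on a plane domain, with $\|F\|\le A$. Suppose that $\|F\|\le\varepsilon\le A$ on a nondegenerate compact segment in the domain. Then $\|F\|\le\varepsilon^\vartheta A^{1-\vartheta}$ on any given compact subset, where $\vartheta\in(0,1)$ depends only on the three sets.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.5]{Tropp}}]\label{lem:tropp}
Let $Z$ be a centered Gaussian $n_1\times n_2$ matrix, with arbitrary correlations. Suppose that $\E\|Zv\|^2\le s$ and $\E\|Z^\top f\|^2\le s$ for all unit vectors $v,f$. Then $\mathbb P(\|Z\|\ge t)\le(n_1+n_2)e^{-t^2/2s}$. Consequently $(\E\|Z\|^p)^{1/p}\le C\sqrt{ps}$ for $p\ge\max(2,\log(n_1+n_2))$.
\end{lemma}

The next lemma is where we need $\sigma<1$. It is a periodic version of the propagation of smallness in \cite{RS}, and rests on the extension of Caffarelli and Silvestre \cite{CS}. We include a direct proof.

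\begin{lemma}\label{lem:anti}
There is $K_0$ with the following property. If $\mu\ge1$, $\|v\|+\|Lv\|\le1$ and $\|v\|_{L^1(\omega)}+\|Lv\|_{L^1(\omega)}\le e^{-K_0\mu}$, then $\|\Pi_\mu v\|\le e^{-\mu}$.
\end{lemma}

\begin{proof}
Let $\Theta(\xi)=\xi^\sigma K_\sigma(\xi)$, where $K_\sigma$ is the modified Bessel function. Its asymptotics and series expansion give
\[
ce^{-2\xi}\le\Theta(\xi)\le Ce^{-\xi/2},\qquad \Theta(\xi)=A_0(\xi)+\xi^{2\sigma}A_1(\xi)\qquad(\xi\ge0),
\]
where $A_0,A_1$ are even entire functions with $|A_i(\zeta)|\le Ce^{2|\zeta|}$. Choose a ball $B(x_0,16z)\subset\omega$. For $0<a\le1$ put
\[
f=e^{-aP^2}\Theta(zP)v=k_0*v+z^{2\sigma}k_1*Lv .
\]
The convolutions are on $\mathbb R^d$, and $k_i$ has the entire Fourier transform $e^{-a\xi\cdot\xi}A_i(z\sqrt{\xi\cdot\xi})$. Shifting the contour by $ix/2a$ in the inversion formula gives
\[
|k_i(x)|\le Ca^{-d/2}\exp\big((2z^2+z|x|-|x|^2/4)/a\big).
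\]
For $|x|\ge8z$ the exponent is at most $-3|x|^2/32a$. Hence
\[
|f|\le\varepsilon:=C\big(e^{C/a-K_0\mu}+e^{-c/a}\big)\quad\text{on }B(x_0,8z).
\]
By the upper bound on $\Theta$, $f$ extends holomorphically to $|\operatorname{Im}x|<z/4$, with a bound independent of $a$. Lemma \ref{lem:two}, applied on each line through $x_0$, yields $\|f\|\le C\varepsilon^\vartheta$. Take $a=1/(R\mu)$ with $R\ge1$. The lower bound on $\Theta$ gives
\[
\|\Pi_\mu v\|\le Ce^{(1+2z)\mu}\big(e^{(CR-K_0)\mu}+e^{-cR\mu}\big)^\vartheta .
\]
Choose first $R$ and then $K_0$ large.
\end{proof}

\section{Existence of scattering potentials}\label{sec:random}

Put $\ell(r)=\log^2(e+r)$ and $w(r)=e^{-\ell(r)}$ for $r\ge0$. The function $\ell$ is positive, increasing and concave, hence subadditive. Let $\cW$ be the space of real functions $V$ such that
\[
\sum_k|\hat V(k)|\,e^{\vartheta\ell(|k|)}<\infty\quad\text{for every }\vartheta\in(0,1).
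\]
Its elements are smooth. Suppose that $\delta\ge0$ is bounded and $1$-Lipschitz on $[0,\infty)$, and let $\rho=e^{\vartheta\ell\circ\delta}$ with $0<\vartheta<1$. Then $\rho(|n|)\le e^{\vartheta\ell(|k|)}\rho(|n-k|)$, so
\begin{equation}\label{mult}
\|\rho(P)(Vv)\|\le C\|\rho(P)v\|\qquad(V\in\cW),
\end{equation}
with $C$ independent of $\delta$.

A \emph{shell} is the set of all $n\in\mathbb N_0^d$ with $|n|$ in a given interval. For $\Sigma\subset\mathbb N_0^d$, let $E_\Sigma$ be the span of the $e_n$ with $n\in\Sigma$. Call $\Sigma$ \emph{$(q,N)$-thin} if it is a union of at most $q$ shells and
\[
\Sigma\subset\{N^{1+1/q}\le|n|\le N^q\},\qquad \#\Sigma\le N^{d-1/q}.
\]

\begin{definition}
A function $V\in\cW$ is \emph{scattering} if, for each integer $q\ge2$ and all sufficiently large integers $N$,
\begin{equation}\label{scatter}
\|\Pi_N(Vv)\|\ge\|w(P)v\|\qquad\text{for all $(q,N)$-thin $\Sigma$ and all }v\in E_\Sigma .
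\end{equation}
\end{definition}

Thus a function with thin spectrum can be recovered from the low frequencies of its product with $V$. The same principle underlies the random demodulator in signal processing \cite{TLDRB}.

\begin{theorem}\label{thm:random}
Let $g_k$ be independent standard Gaussian variables, and let
\[
W=\sum_{k\in\mathbb N_0^d}g_k\,w(|k|)\,e_k .
\]
Almost surely, $V_0+\varepsilon W$ is scattering for every cosine polynomial $V_0$ and every $\varepsilon\ne0$. In particular, scattering functions are dense in $C(\overline\Omega)$.
\end{theorem}

\begin{proof}
Taking expectations in the definition of $\cW$ shows that $W\in\cW$ almost surely. Fix $q$, a large $N$ and a nonempty $(q,N)$-thin set $\Sigma$. We study the Gaussian matrix
\[
B:E_\Sigma\to E_N,\qquad Bv=\Pi_N\big(W\,w(P)^{-1}v\big).
\]

\textbf{Step 1: covariances.} For $f\in E_N$ and $v\in E_\Sigma$ let $T_fv=w(P)\big(f\,w(P)^{-1}v\big)$. Then $\langle Bv,f\rangle=\sum_kg_k\langle T_fv,e_k\rangle$, so $\E\langle Bv,f\rangle^2=\|T_fv\|^2$.

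As $N\to\infty$, $w(r)/w(r')\to1$ uniformly for $r\ge N^{1+1/q}$ and $|r-r'|\le3N$. It follows that, for $n\in\Sigma$ and $|k|\le N$,
\begin{equation}\label{Tf}
\|T_fv\|\le C\|f\|_\infty\|v\|,\qquad \|T_fe_n\|\le C\|f\|,\qquad \|T_{e_k}v-e_kv\|\le o(1)\|v\| .
\end{equation}
For the first bound, split $v$ into shells of thickness $N$; their images have spectra with bounded overlap. The second uses $\|e_n\|_\infty\le C$. For the third, write $e_k$ as a combination of at most $2^d$ exponentials, each of which shifts the Fourier coefficients.

Since $\cos^2s+\cos^22s\ge c$, we have $\sum_{|k|\le N}e_k(x)^2\ge cN^d$ for all $x$. Together with \eqref{Tf}, this gives, for unit vectors $v$ and $f$,
\begin{equation}\label{var}
c_0N^d\le\E\|Bv\|^2\le CN^d,\qquad \E\|B^\top f\|^2\le C\,\#\Sigma .
\end{equation}

\textbf{Step 2: concentration.} Let $p=\log^2N$, and write $[\xi]_p=(\E|\xi|^p)^{1/p}$. Lemma \ref{lem:tropp} and \eqref{var} give $[\,\|B\|\,]_p\le C\sqrt{pN^d}$.

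The value $(Be_n)(x)$ equals $\langle Be_n,f\rangle$ with $f=\sum_{|k|\le N}e_k(x)e_k$, so it is Gaussian with variance at most $CN^d$. Bernstein's inequality implies $\|f\|_\infty\le CN^{d/p}\|f\|_{L^p(\Omega)}$ on $E_N$. Hence also $[\,\|Be_n\|_\infty]_p\le C\sqrt{pN^d}$.

Let $B'$ be an independent copy of $B$. Then $X=(B+B')/\sqrt2$ and $Y=(B-B')/\sqrt2$ are independent copies of $B$, and $B^\top B-B'^\top B'=X^\top Y+Y^\top X$. By Jensen's inequality,
\[
\big[\|B^\top B-\E B^\top B\|\big]_p\le2\big[\|X^\top Y\|\big]_p .
\]
Given $X$, the matrix $X^\top Y$ is Gaussian. For a unit vector $v$, \eqref{Tf} and \eqref{var} give
\[
\E_Y\|X^\top Yv\|^2=\sum_{n\in\Sigma}\|T_{Xe_n}v\|^2\le C\sum_{n\in\Sigma}\|Xe_n\|_\infty^2,\qquad
\E_Y\|Y^\top Xv\|^2\le C\,\#\Sigma\,\|X\|^2 .
\]
Apply Lemma \ref{lem:tropp} conditionally, and then the two moment bounds above. The result is
\[
\big[\|X^\top Y\|\big]_p\le Cp\sqrt{\#\Sigma\,N^d}\le CpN^{d-1/2q}.
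\]
By Markov's inequality, $B^\top B\ge\frac12c_0N^d$ outside an event of probability at most $(CpN^{-1/2q})^p\le e^{-\log^2N}$.

\textbf{Step 3: conclusion.} Since $|n|^2$ is an integer, the number of $(q,N)$-thin sets is bounded by a power of $N$. By the Borel--Cantelli lemma, almost surely, for every $q$ and all large $N$,
\[
\|\Pi_N(Wv)\|\ge cN^{d/2}\|w(P)v\|
\]
for all thin $\Sigma$ and $v\in E_\Sigma$. For large $N$ we also have $\Pi_N(V_0v)=0$ and $c|\varepsilon|N^{d/2}\ge1$. This proves \eqref{scatter}.
\end{proof}

\section{The existence of null controls}\label{sec:null}

In this section we assume that $\sigma_*<\sigma<1$, that $2\sigma\le d$, and that
\begin{equation}\label{hyp}
V_{ij}\in\cW\ \text{for all }i,j,\quad V_{ii}\text{ is scattering},\quad V_{ij}\text{ is a cosine polynomial for }i<j .
\end{equation}
For $m=1$ this says only that $V$ is scattering. We first show that an adjoint state which is nearly invisible from $\omega$ must decay quickly.

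\begin{lemma}\label{lem:key}
Let $\sigma_*/\sigma<\gamma<1$. There is $K$ such that, for all large $\Lambda$ and all $\phi\in L^2(\Omega)^m$,
\[
\|e^{-H/\Lambda}\phi\|\le\tfrac12\|\phi\|+2e^{K\Lambda^\gamma}\int_0^{\Lambda^{\gamma-1}}\|e^{-tH}\phi\|_{L^1(\omega)}\,dt .
\]
\end{lemma}

\begin{proof}
For a small $\eta\in(0,1/10)$ set
\[
\mu=\Lambda^\gamma,\qquad N=\lfloor\Lambda^{\gamma-\eta}\rfloor,\qquad t_1=\Lambda^{\gamma-1-\eta},\qquad \nu=\Lambda^{1-\gamma+2\eta}.
\]
Our assumptions on $\gamma$ and $\sigma$ imply
\[
1-\gamma<2\sigma\gamma,\qquad \frac d{2\sigma}-\gamma<\gamma d,\qquad \frac{d-1}{2\sigma}<\gamma d .
\]
We can therefore fix $\eta$ so that, for large $\Lambda$,
\begin{equation}\label{eta}
\Lambda^{2\eta}\nu\le\mu^{2\sigma},\qquad
\Lambda^\eta\big(\nu\tau^{d-2\sigma}+\tau^{d-1}\big)\le\Lambda^{-\eta}N^d\quad\text{for }1\le\tau\le\Lambda^{(1+\eta)/2\sigma}.
\end{equation}
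Let $\|\phi\|=1$ and $\phi(t)=e^{-tH}\phi$. By \eqref{semigroup}, we may assume that the integral in the lemma is at most $e^{-K\mu}$. We must show that $\|\phi(1/\Lambda)\|\le1/2$. A quantity is called \emph{negligible} if it is at most $Ce^{-c\log^2\Lambda}$, with $C,c>0$ independent of $\phi$, $\Lambda$ and the parameter $\lambda$ below.

\textbf{Step 1: low modes at real times.} Put $a=1/(2\Lambda)$. For $a\le t\le1$ we have $\|\partial_t^j\phi(t)\|\le C\Lambda^j$ for $j\le2$, and $\|L\phi(t)\|\le C\Lambda$. For $a\le t\le2t_1$ and $0<s\le t_1$, Taylor's formula on $[t,t+s]$ gives
\[
\|\phi(t)\|_{L^1(\omega)}+s\|\partial_t\phi(t)\|_{L^1(\omega)}\le Cs^{-1}e^{-K\mu}+C\Lambda^2s^2 .
\]
Take $s=e^{-K\mu/3}$ and use $DL\phi=-\partial_t\phi-V^\top\phi$. Then $\phi(t)$ and $L\phi(t)$ are both $O(\Lambda^2e^{-K\mu/3})$ in $L^1(\omega)$. With $K=6K_0$, Lemma \ref{lem:anti} applies to the components of $\phi(t)/(C\Lambda)$, and
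\[
\|\Pi_\mu\phi(t)\|\le e^{-\mu/2}\qquad(a\le t\le a+t_1).
\]

\textbf{Step 2: low modes at complex times.} On the half-strip $a\le\operatorname{Re}t\le a+t_1$, $\operatorname{Im}t\ge0$, the function $F(t)=e^{-M+iMt}\Pi_\mu\phi(t)$ has norm at most $1$. The subharmonic function
\[
\log\|F(t)\|+\frac\mu2\sin\Big(\frac{\pi(\operatorname{Re}t-a)}{t_1}\Big)e^{-\pi\operatorname{Im}t/t_1}
\]
is bounded above and nonpositive on the boundary, hence nonpositive. The lower half-strip is treated in the same way. Since $\mu a/t_1=\Lambda^\eta/2$, evaluation on $\operatorname{Re}t=2a$ gives
\begin{equation}\label{complex}
\|\Pi_\mu\phi(\Lambda^{-1}+ir)\|\le Ce^{-c\Lambda^\eta}\qquad(|r|\le t_1).
\end{equation}

\textbf{Step 3: a spectral filter.} Let $G_\nu(r)=\frac{\nu}{2\sqrt\pi}e^{-\nu^2r^2/4}$. For $\lambda\in\mathbb R$ define
\[
v=v_\lambda=\int_{\mathbb R}G_\nu(r)e^{ir\lambda}\phi(\Lambda^{-1}+ir)\,dr,\qquad v^{(j)}=(H-\lambda)^jv .
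\]
Integration by parts shows that $v^{(j)}$ is given by the same integral with $(-i)^jG_\nu^{(j)}$ in place of $G_\nu$. Cauchy's estimate gives $|G_\nu^{(j)}(r)|\le Cj!\,\nu^{j+1}e^{-\nu^2r^2/8}$. From \eqref{semigroup}, \eqref{complex} and $\nu t_1=\Lambda^\eta$ we obtain
\begin{equation}\label{filter}
\|v^{(j)}\|\le Cj!\,\nu^j,\qquad \|\Pi_\mu v\|+\|\Pi_\mu v^{(1)}\|\le Ce^{-c\Lambda^\eta}.
\end{equation}
In Steps 4 and 5 we prove that $\|v\|$ is negligible if $|\lambda|\le\Lambda^{1+\eta}$.

\textbf{Step 4: localization near shells.} Define
\begin{gather*}
J=\bigcup_{i=1}^m\{r\ge0:|d_ir^{2\sigma}-\lambda|\le\Lambda^\eta\nu\},\\
\delta(r)=\min\{\operatorname{dist}(r,J),\Lambda^3\},\qquad \rho=e^{\frac9{10}\ell\circ\delta},\qquad A_j=\|\rho(P)v^{(j)}\| .
\end{gather*}
On $J$ we have $\rho\le3$. For the other frequencies we use $(H_0-\lambda)v^{(j)}=v^{(j+1)}-V^\top v^{(j)}$ and \eqref{mult}. This gives
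\[
A_j\le3\|v^{(j)}\|+\frac{A_{j+1}+CA_j}{\Lambda^\eta\nu},\qquad\text{so}\qquad
A_j\le6\|v^{(j)}\|+\frac{2A_{j+1}}{\Lambda^\eta\nu}.
\]
Iterate up to $j_0=\lceil\log^3\Lambda\rceil$. For $j\le j_0$ we have $(2\Lambda^{-\eta})^jj!\le2^{-j}$, and $\max\rho\le e^{C\log^2\Lambda}$. By \eqref{filter},
\begin{equation}\label{agmon}
\|\rho(P)v\|\le C+C2^{-j_0}\max\rho\le C .
\end{equation}
Let $\Sigma=\{n:|n|>\mu,\ \delta(|n|)\le\Lambda^\eta\}$ and write $v=\Pi_\mu v+v^\Sigma+v'$, where $v^\Sigma$ is the projection on $E_\Sigma$. By \eqref{filter} and \eqref{agmon}, $\Pi_\mu v$ and $v'$ have negligible norms.

\textbf{Step 5: the part on the shells.} We may assume that $\Sigma$ is nonempty. Then $J$ contains a point $r\ge\mu/2$, and \eqref{eta} gives $\lambda\ge c\mu^{2\sigma}\ge c\Lambda^{2\eta}\nu$. Put $\tau=\lambda^{1/2\sigma}$. All points of $J$ are comparable to $\tau$, and $c\mu\le\tau\le\Lambda^{(1+\eta)/2\sigma}$. Each of the $m$ intervals forming $J$ has length at most $C\Lambda^\eta\nu\tau^{1-2\sigma}$. Hence
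\[
\#\Sigma\le C\Lambda^\eta(\nu\tau^{d-2\sigma}+\tau^{d-1})\le C\Lambda^{-\eta}N^d ,
\]
and $\Sigma$ is $(q,N)$-thin for some $q$ independent of $\Lambda$ and $\lambda$.

We claim that
\begin{equation}\label{claim}
e^{\log^2\tau}\,\|\Pi_N(V^\top v^\Sigma)\|\quad\text{is negligible.}
\end{equation}
This holds with $\Pi_\mu v$ in place of $v^\Sigma$, by \eqref{filter}. It also holds with $v$, because $\Pi_N(V^\top v)=\Pi_Nv^{(1)}-(H_0-\lambda)\Pi_Nv$. It remains to treat $v'$. For $|k|\le N$ and any $\vartheta<1$, \eqref{agmon} bounds the $k$-th Fourier coefficient of $V^\top v'$ by
\[
C_\vartheta\sum_{|n|>\mu,\ \delta(|n|)>\Lambda^\eta}\exp\Big(-\vartheta\ell(|n|/2)-\tfrac9{10}\ell(\delta(|n|))\Big).
\]
Since $\vartheta$ is arbitrary, the terms with $|n|\ge\frac12\min J$ contribute at most
\[
\exp\big(-\log^2\tau-\tfrac9{10}\eta^2\log^2\Lambda+o(\log^2\Lambda)\big).
\]
The remaining terms have $\delta(|n|)\ge c\tau$, as $\sigma>1/4$ gives $\tau\le\Lambda^{11/5}$. They contribute at most
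\[
\exp\big(-\log^2\mu-\tfrac9{10}\log^2\tau+o(\log^2\Lambda)\big).
\]
Now $\gamma>1/(4\sigma)$ gives $\log\tau\le2(1+\eta)\log\mu$, so $\frac1{10}\log^2\tau\le\frac12\log^2\mu$. Both contributions are therefore $e^{-\log^2\tau}$ times a negligible quantity. Summing over $k$ proves \eqref{claim}.

Consider the operators $R_{ij}:z\mapsto e^{\log^2\tau}\Pi_N(V_{ij}z)$ on $E_\Sigma$. Their norms are at most $e^{o(\log^2\Lambda)}$, since $V_{ij}\in\cW$. They vanish for $i<j$, by \eqref{hyp}. By \eqref{scatter}, $\|R_{ii}z\|\ge e^{-o(\log^2\Lambda)}\|z\|$. Statement \eqref{claim} says that $\sum_{i\ge j}R_{ij}v_i^\Sigma$ is negligible for every $j$. Taking $j=m,m-1,\dots,1$ in turn, we find that $v^\Sigma$ is negligible, and hence so is $v$.

\textbf{Step 6: removing the filter.} With $\Lambda'=(\Lambda^2+\nu^2)^{1/2}$,
\[
\int_{\mathbb R}e^{-\lambda^2/\Lambda^2}v_\lambda\,d\lambda=\frac{\sqrt\pi\,\Lambda\nu}{\Lambda'}\int_{\mathbb R}G_{\Lambda'}(r)\,\phi(\Lambda^{-1}+ir)\,dr .
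\]
The left side is negligible, by Step 5 for $|\lambda|\le\Lambda^{1+\eta}$ and by $\|v_\lambda\|\le C$ elsewhere. The prefactor on the right is at least $1$. By \eqref{semigroup}, the integral on the right differs by $O(1/\Lambda)$ from $e^{-(H_0/\Lambda')^2}e^{-H_0/\Lambda}\phi$. Hence $\|\chi_{[0,\Lambda]}(H_0)\phi\|=O(1/\Lambda)$. Using \eqref{semigroup} once more, we obtain $\|\phi(1/\Lambda)\|\le e^{-1}+O(1/\Lambda)\le1/2$.
\end{proof}

\begin{theorem}\label{thm:null}
Let $\sigma_*<\sigma<1$ and $2\sigma\le d$, and let $V$ satisfy \eqref{hyp}. For every nonempty open $\omega$ and every $\kappa'>\kappa$ there is $C$ with the following property. For each $T\in(0,1]$ and $y_0\in L^2(\Omega)^m$, some control steers \eqref{lin} to $y(T)=0$ and satisfies
\[
\|h\|_{L^\infty(Q_\omega)}\le\exp(CT^{-\kappa'})\,\|y_0\| .
\]
In particular, for $m=1$ this holds almost surely for all the potentials $V_0+\varepsilon W$ of Theorem \ref{thm:random}.
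\end{theorem}

\begin{proof}
Define $\gamma'$ by $\gamma'/(1-\gamma')=\kappa'$ and choose $\gamma\in(\sigma_*/\sigma,\gamma')$. Let $\Lambda$ be large and $T_\Lambda=\Lambda^{\gamma'-1}$. Apply Lemma \ref{lem:key} to $e^{-kH/\Lambda}\phi$ for the integers $0\le k<\Lambda T_\Lambda/2$, and use \eqref{semigroup} for the remaining time. This gives
\[
\|e^{-T_\Lambda H}\phi\|\le e^{-\Lambda^{\gamma'}/4}\|\phi\|+e^{2K\Lambda^\gamma}\|e^{-tH}\phi\|_{L^1((0,T_\Lambda)\times\omega)} .
\]
The Hahn--Banach theorem, applied to $\phi\mapsto\langle y_0,e^{-T_\Lambda H}\phi\rangle$, provides a control on $(0,T_\Lambda)$ with
\[
\|h\|_\infty\le e^{2K\Lambda^\gamma}\|y_0\|,\qquad \|y(T_\Lambda)\|\le e^{-\Lambda^{\gamma'}/4}\|y_0\| .
\]
Following Lebeau and Robbiano \cite{LR}, we use these controls in succession, with $\Lambda_j=2^jC_0T^{-1/(1-\gamma')}$, $j\ge0$. If $C_0$ is large, then $\sum_jT_{\Lambda_j}\le T$ and $2K\Lambda_{j+1}^\gamma\le\Lambda_j^{\gamma'}/4$. The state tends to zero, and all the controls are bounded by $e^{2K\Lambda_0^\gamma}\|y_0\|$. We take $h=0$ for the remaining time.
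\end{proof}

\section{Necessary controllability condition}\label{sec:nec}

In this section $\omega$ is not dense, $0<\sigma<1$, and $V$ is any bounded matrix. Choose a closed ball $\mathcal B\subset\Omega\setminus\overline\omega$. By the Stone--Weierstrass theorem there is a cosine polynomial $\Phi$ with $\Phi\le-1$ on $\mathcal B$ and $\Phi\ge0$ on $\omega$.

Estimates with exponential weights, of the Combes--Thomas type \cite{CT}, fail for $L$ because its kernel has heavy tails. They are recovered on a subspace of finite codimension.

\begin{lemma}\label{lem:weight}
There is $K_1\ge1$ such that, for all integers $n\ge1$ and all $v\in D(L)$ with $\Pi_{K_1n}v=0$,
\[
\langle Lv,e^{2n\Phi}v\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
By density, we may take $v$ to be a cosine polynomial. Let $A=\max(\|\Phi\|_\infty,\|\nabla\Phi\|_\infty)\ge1$ and $z=e^{n\Phi}v$. The Taylor polynomial $Q=\sum_{j<e^2An}(n\Phi)^j/j!$ satisfies $|e^{n\Phi}-Q|\le e^{-6An}$. For a suitable $K_1$ we have $QE_{2An}\subset E_{K_1n}$. Thus, for $f\in E_{2An}$,
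\[
|\langle z,f\rangle|=|\langle v,(e^{n\Phi}-Q)f\rangle|\le e^{-5An}\|z\|\|f\|\le\tfrac12\|z\|\|f\| .
\]
It follows that $\|\nabla z\|\ge An\|z\|$, and so
\[
\langle-\Delta v,e^{2n\Phi}v\rangle=\|\nabla z\|^2-n^2\|z\nabla\Phi\|^2\ge0 .
\]
The heat semigroup preserves the condition $\Pi_{K_1n}v=0$, so it contracts the norm $\|e^{n\Phi}v\|$ on this subspace. The lemma follows from the formula $Lv=c_\sigma\int_0^\infty(v-e^{s\Delta}v)s^{-1-\sigma}ds$, where $c_\sigma>0$.
\end{proof}

Our test data come from the following spaces. For large $\Lambda$, disjoint translates of a bump of width $C\Lambda^{-1/2\sigma}$ span a space $Z_\Lambda\subset C_c^\infty(\mathcal B)^m$ with
\[
\dim Z_\Lambda\ge c\Lambda^{d/2\sigma},\qquad \langle H_0\phi,\phi\rangle\le\Lambda\|\phi\|^2\quad(\phi\in Z_\Lambda).
\]
Here we used $\langle Lv,v\rangle\le\|\nabla v\|^{2\sigma}\|v\|^{2-2\sigma}$. The classical logarithmic convexity argument limits the decay of $\phi(t)=e^{-tH}\phi$. Indeed, $\mathcal N(t)=\langle H_0\phi(t),\phi(t)\rangle/\|\phi(t)\|^2$ satisfies
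\[
\mathcal N'=\frac{-2\|(H_0-\mathcal N)\phi\|^2-2\langle(H_0-\mathcal N)\phi,V^\top\phi\rangle}{\|\phi\|^2}\le\frac{M^2}2,
\]
and $(\log\|\phi\|)'\ge-\mathcal N-M$. Therefore
\begin{equation}\label{lower}
\|e^{-tH}\phi\|\ge e^{-t\Lambda-Mt-M^2t^2/4}\|\phi\|\qquad(\phi\in Z_\Lambda).
\end{equation}

\begin{theorem}\label{thm:nec}
Suppose that $\omega$ is not dense in $\Omega$. There is $c_1>0$, independent of $V$, such that the following holds for every bounded time-independent $V$.
\begin{enumerate}
\item[(i)] If $\sigma<\sigma_*$, then \eqref{lin} is not null controllable in any time.
\item[(ii)] If $\sigma=\sigma_*$, then \eqref{lin} is not null controllable in any time $T\le c_1$.
\item[(iii)] If $\sigma>\sigma_*$, then $\cC(T)\ge\exp(cT^{-\kappa})$ for some $c>0$ and all small $T$.
\end{enumerate}
Under the hypotheses of Theorem \ref{thm:null}, it follows that $\log\log\cC(T)/\log(1/T)\to\kappa$ as $T\to0$.
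\end{theorem}

\begin{proof}
Let $\Lambda$ be large, with
\begin{equation}\label{range}
1\le T\Lambda\le c_1\Lambda^{\sigma_*/\sigma}.
\end{equation}
Put $\nu=6\Lambda$, which we may assume to be at least $16M$. Let $n=\lceil3T\nu/c_2\rceil$, where $c_2$ is the absolute constant found in Step 2.

\textbf{Step 1: choice of the datum.} For $\phi\in Z_\Lambda$ let $v_j=\big(\nu(H+\nu)^{-1}\big)^j\phi$. The requirements
\[
\Pi_{K_1n}v_j=0,\qquad j=1,\dots,n,
\]
amount to at most $Cn^{d+1}\le Cc_1^{d+1}\Lambda^{d/2\sigma}$ linear conditions. If $c_1$ is small, they hold for some $\phi\in Z_\Lambda$ with $\|\phi\|=1$.

Pair the equation $(H+\nu)v_j=\nu v_{j-1}$ with $e^{2n\Phi}v_j$. By Lemma \ref{lem:weight},
\[
(\nu-M)\|e^{n\Phi}v_j\|\le\nu\|e^{n\Phi}v_{j-1}\|\qquad(1\le j\le n).
\]
Since $\|e^{n\Phi}\phi\|\le e^{-n}$, we get $\|v_j\|_{L^2(\omega)}\le2^je^{-n}$ for $j\le n$. Also $\|v_j\|\le2^j$ for every $j$.

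\textbf{Step 2: the resolvent.} For $|z|\ge\nu/4$ and $|\arg z|\le5\pi/6$ we have $\|(H_0+z)^{-1}\|\le2/|z|$, hence $\|(H+z)^{-1}\|\le4/|z|$. So
\[
F(\zeta)=\nu\chi_\omega(H+\nu\zeta)^{-1}\phi
\]
is holomorphic and bounded by $16$ on $\{|\zeta|>1/4,\ |\arg\zeta|<5\pi/6\}$. For $|\zeta-1|\le1/4$,
\[
\|F(\zeta)\|=\Big\|\sum_{j\ge0}(1-\zeta)^j\chi_\omega v_{j+1}\Big\|\le8\cdot2^{-n}.
\]
By Lemma \ref{lem:two}, $\|F\|\le16e^{-c_2n}$ on the arc $|\zeta|=1$, $|\arg\zeta|\le2\pi/3$, with an absolute constant $c_2>0$.

\textbf{Step 3: the semigroup.} Write $e^{-tH}=\frac1{2\pi i}\int e^{tz}(H+z)^{-1}dz$. The contour consists of the arc $|z|=\nu$, $|\arg z|\le2\pi/3$, and the rays $\arg z=\pm2\pi/3$, $|z|\ge\nu$. For $T\le t\le2T$ we obtain
\[
\|e^{-tH}\phi\|_{L^2(\omega)}\le Ce^{2T\nu-c_2n}+Ce^{-T\nu/2}\le Ce^{-3T\Lambda}.
\]
Apply \eqref{obs} to $e^{-TH}\phi$ and use \eqref{lower} at time $2T$. This gives $\cC(T)\ge ce^{T\Lambda}$, with $c>0$ uniform for bounded $T$ and $M$.

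In cases (i) and (ii), condition \eqref{range} allows $\Lambda\to\infty$. In case (iii), take $\Lambda=(c_1/T)^{\sigma/(\sigma-\sigma_*)}$, for which $T\Lambda$ is a constant multiple of $T^{-\kappa}$.
\end{proof}

The same lemma shows that the classical threshold persists for very regular potentials.

\begin{theorem}\label{thm:analytic}
Suppose that $\omega$ is not dense in $\Omega$.
\begin{enumerate}
\item[(i)] If $\sigma<1/2$ and $\sum_k|\hat V(k)|e^{|k|^\theta}<\infty$ for some $\theta\in(2\sigma,1)$, then \eqref{lin} is not null controllable in any time.
\item[(ii)] Let $V$ be constant. If $\sigma=1/2$, then \eqref{lin} is not null controllable in small time. If $\sigma>1/2$, then $\cC(T)\ge\exp(cT^{-1/(2\sigma-1)})$ for small $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=\Lambda^{1/2\sigma}$. For a small $c_3>0$ there is a unit $\phi\in Z_\Lambda$ with $\Pi_{c_3\tau}\phi=0$. Given $n\ge1$, let $f(t)=\Pi_{K_1n}\phi(t)$. By Lemma \ref{lem:weight}, for $0\le t\le T$,
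\[
\langle H_0\phi,e^{2n\Phi}\phi\rangle\ge\langle H_0f,e^{2n\Phi}\phi\rangle+\langle\phi-f,H_0(e^{2n\Phi}f)\rangle\ge-Ce^{Cn}\|f\| .
\]
Suppose that the right side is at least $-e^{-2n}$ on $[0,T]$. Then Gronwall's lemma gives $\|e^{n\Phi}\phi(t)\|\le Ce^{-n}$, and \eqref{obs} and \eqref{lower} give
\begin{equation}\label{costlow}
\cC(T)\ge ce^{n-T\Lambda}.
\end{equation}

In case (i), multiplication by $V^\top$ is bounded for the norm $\|e^{-P^\theta}\cdot\|$. Hence $\|e^{-P^\theta}\phi(t)\|\le Ce^{-(c_3\tau)^\theta}$, and $\|f(t)\|\le Ce^{K_1n-(c_3\tau)^\theta}$. So \eqref{costlow} holds with $n=\lceil2T\Lambda\rceil=o(\tau^\theta)$, and we let $\Lambda\to\infty$.

In case (ii), $f=0$ for $n=\lfloor c_3\tau/K_1\rfloor$. If $\sigma=1/2$, let $\Lambda\to\infty$ in \eqref{costlow}. If $\sigma>1/2$, take $\tau$ to be a small multiple of $T^{-1/(2\sigma-1)}$.
\end{proof}

For $\sigma>1/2$ we have $\kappa<1/(2\sigma-1)$. So when $d\ge2$, a scattering potential also lowers the cost exponent in the range where the homogeneous equation is controllable.

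\section{Application to the SIR model}\label{sec:SIR}

Fix admissible time-independent controls $\bar u=(\bar u_1,\bar u_2)$. An \emph{endemic state} is a steady state $(S^*,I^*)$ of \eqref{SIR} for these controls that is continuous and positive on $\overline\Omega$.

We call it \emph{regionally controllable in time $T$} if there is $C$ with the following property. Whenever continuous initial data lie at a sufficiently small uniform distance $\varepsilon$ from $(S^*,I^*)$, some admissible control $u$ satisfies
\[
u=\bar u\ \text{ outside }\omega,\qquad \|u-\bar u\|_\infty\le C\varepsilon,\qquad (S,I)(T)=(S^*,I^*).
\]
All solutions below are mild solutions that stay close to the endemic state.

\begin{theorem}\label{thm:SIR}
Let $d=2$.
\begin{enumerate}
\item[(i)] Suppose that $\omega$ is not dense. If $\sigma<1/3$, no endemic state is regionally controllable in any time, whatever $a_1,a_2,b$ and $\psi$ are. If $\sigma=1/3$, none is regionally controllable in small time.
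\item[(ii)] Let $1/3<\sigma<1$ and $\psi\equiv\beta>0$. Suppose that $a_1,a_2,b$ are continuous and positive on $\overline\Omega$, that $\chi_\omega\bar u_1$ and $\bar u_2$ are continuous on $\overline\Omega$, and that $0<\bar u_i<U_i$ for $i=1,2$ at some point of $\omega$. Let $(S^*,I^*)$ be an endemic state. Then there are continuous positive coefficients $\tilde a_1,\tilde a_2,\tilde b$ and an endemic state $(\tilde S,\tilde I)$ for them and for the same $\bar u$, all arbitrarily close to the original ones in the uniform norm, such that $(\tilde S,\tilde I)$ is regionally controllable in every time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume regional controllability in time $T$, and take the data $(S^*,I^*)+\varepsilon y_0$ with $y_0$ continuous. By Gronwall's lemma, the controlled solution stays within $O(\varepsilon)$ of $(S^*,I^*)$. Since $\psi\in C^1$, the deviation divided by $\varepsilon$ solves a system \eqref{lin}, with a fixed bounded $V$ and uniformly bounded controls, up to an error that tends to zero uniformly. A weak limit of the controls steers $y_0$ to zero. The free linear evolution maps $L^2$ into $C(\overline\Omega)$, so \eqref{lin} is null controllable in time $2T$. This contradicts Theorem \ref{thm:nec} in the stated cases.

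(ii) Put $\alpha_1=a_1+\chi_\omega\bar u_1$ and $\alpha_2=a_2+\bar u_2$. The deviation $y=(S-S^*,I-I^*)$ satisfies
\begin{equation}\label{dev}
\partial_ty+DLy+Vy=\beta y_1y_2\begin{pmatrix}-1\\1\end{pmatrix}+\chi_\omega h,\qquad
V=\begin{pmatrix}\alpha_1+\beta I^*&\beta S^*\\-\beta I^*&\alpha_2-\beta S^*\end{pmatrix},
\end{equation}
where $h_1=(\bar u_1-u_1)S$ and $h_2=(\bar u_2-u_2)I$.

\textbf{Step 1: the coefficients.} The steady equations read $d_1LS^*+V_{11}S^*=b$ and $(d_2L+V_{22})I^*=0$. In particular $LS^*$ is continuous. A Fej\'er mean $\tilde S$ of $S^*$ is a cosine polynomial, and $\tilde S,L\tilde S$ can be made uniformly close to $S^*,LS^*$.

By Theorem \ref{thm:random}, choose scattering functions $\tilde V_{11},\tilde V_{22}$ uniformly close to $V_{11},V_{22}$. Since $I^*>0$, zero is the lowest eigenvalue of $d_2L+V_{22}$, and it is simple. Adding a small constant, which preserves \eqref{scatter}, we arrange that zero is also the lowest eigenvalue of $d_2L+\tilde V_{22}$. A corresponding eigenfunction $\tilde I$ is close to $I^*$ in $L^2$. It is uniformly close as well, because
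\[
\tilde I-I^*=e^{-(d_2L+\tilde V_{22})}(\tilde I-I^*)+\big(e^{-(d_2L+\tilde V_{22})}-e^{-(d_2L+V_{22})}\big)I^* .
\]

We check that $\tilde I\in\cW$. Let $\rho(r)=e^{\vartheta\ell(\min(r,R))}$ with $\vartheta<1$. The eigenvalue equation and \eqref{mult} give $d_2N^{2\sigma}\|\rho(P)(1-\Pi_N)\tilde I\|\le C\|\rho(P)\tilde I\|$. For a large $N$ independent of $R$, this yields $\|\rho(P)\tilde I\|\le2\|\rho(P)\Pi_N\tilde I\|$. Let $R\to\infty$. As $\vartheta<1$ is arbitrary, $\tilde I\in\cW$.

Now define
\[
\tilde a_1=\tilde V_{11}-\beta\tilde I-\chi_\omega\bar u_1,\qquad \tilde a_2=\tilde V_{22}+\beta\tilde S-\bar u_2,\qquad \tilde b=d_1L\tilde S+\tilde V_{11}\tilde S .
\]
These functions are close to $a_1,a_2,b$, hence positive, and $(\tilde S,\tilde I)$ is an endemic state for them. Its matrix in \eqref{dev} has diagonal $\tilde V_{11},\tilde V_{22}$, upper entry $\beta\tilde S$ and lower entry $-\beta\tilde I$. So it satisfies \eqref{hyp}.

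\textbf{Step 2: the nonlinear system.} We use a quadratic iteration, as in \cite{ACU}. Choose a ball $\omega_0\subset\omega$ on which each $\bar u_i$ is bounded away from $0$ and $U_i$. We may assume $T\le1$. Split $(0,T)$ into consecutive intervals of lengths $6T/(\pi j)^2$, $j\ge1$, and let $\delta_j$ be the uniform norm of $y$ at the start of the $j$-th one.

On that interval use the linear null control, supported in $\omega_0$, given by Theorem \ref{thm:null}. There are constants $\Gamma_j=\exp(C_Tj^{2\kappa'})$ such that, if $\Gamma_j\delta_j\le1$, both this control and the solution of \eqref{dev} are bounded by $\Gamma_j\delta_j$ on the interval. Only the quadratic term contributes to the final state, so $\delta_{j+1}\le C\Gamma_j^2\delta_j^2$.

Since $\sum_j2^{-j}\log\Gamma_j<\infty$, there is $A$ such that $\delta_j\le(A\delta_1)^{2^{j-1}}$ for as long as the construction proceeds. If $\delta_1$ is small, it proceeds indefinitely, $\sup_j\Gamma_j\delta_j\le C\delta_1$, and $\Gamma_j\delta_j\to0$. Thus $y(T)=0$ and $\|y\|_\infty+\|h\|_\infty\le C\delta_1$.

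For small $\delta_1$ the densities $S$ and $I$ stay bounded away from zero. The controls $u_1=\bar u_1-h_1/S$ and $u_2=\bar u_2-h_2/I$ are then admissible and have the required properties.
\end{proof}

\subsection*{Discussion}
For exact regional control, constant coefficients are not representative. In the plane, for $1/3<\sigma<1/2$, the controllable and the uncontrollable scalar potentials are both dense in $C(\overline\Omega)$. The effect depends on arbitrarily fine features of the coefficients, and the constants in Theorem \ref{thm:null} depend on the potential. We make no claim that it is visible at the resolution of a simulation.

Several cases are not decided here: large times at $\sigma=\sigma_*$, domains other than cubes, and control of \eqref{SIR} by vaccination alone. Also, Theorem \ref{thm:SIR}(i) excludes only controls whose size is proportional to the initial deviation.

\end{document}
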